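# The Exact Small-Step Parameter Range of the Multiparameterized Conjugate Gradient Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiparameterized conjugate gradient method (MPCGM) of Sun, Liu, and Wang has a descent constant $c$, a relaxation factor $\gamma$, and a weight $\nu$ in its update direction $\nu F(x_k)+F(z_k)$. It is known to solve Lipschitz monotone equations when $\nu\ge0$ and $0<\gamma<2$. We find all triples $(c,\nu,\gamma)$ for which the residual tends to zero on every solvable problem once $\beta L$, the first trial step times the Lipschitz constant, is small. Under convex constraints, the known range cannot be enlarged. Without constraints, exactly one more region appears: $-1<\nu<0$, $0<\gamma<2$, $c>1$. In this region the largest safe value of $\beta L$ has order $c-1$ as $c\downarrow1$. On its boundary $c=1$, explicit equations in $\mathbb R^4$ defeat the method however small the step. For a fixed triple in the new region with $\gamma>1+\nu$, the worst-case residual over all dimensions decays like $k^{-1/2+\Theta(\beta L)}$ for small $\beta L$.

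## 1. Introduction

We write $P_{\mathcal X}$ for the Euclidean projection onto a closed convex set $\mathcal X\subseteq\mathbb R^n$, put $t_+=\max\{t,0\}$, and identify $\mathbb R^2$ with $\mathbb C$. Given a monotone Lipschitz mapping $F:\mathbb R^n\to\mathbb R^n$, we consider the problem
$$F(x^*)=0,\qquad x^*\in\mathcal X. \tag{1}$$

Many derivative-free methods for (1) descend from the scheme of Solodov and Svaiter [2]. A line search from $x_k$ gives a point $z_k$, and the iterate then moves along $-F(z_k)$. Spectral and conjugate gradient versions were given by Zhang and Zhou [3] and Li and Li [4]; see [5, 6] for a general framework and recent variants. The standard analysis rests on Fejér monotonicity: the distance to each solution never increases.

Sun, Liu, and Wang [1] replaced $F(z_k)$ by $\nu F(x_k)+F(z_k)$, included a relaxation factor $\gamma$, and used conjugate gradient directions with an adjustable descent constant $c>0$. They proved convergence for $\nu\ge0$ and $0<\gamma<2$, and tested the method with $c=1$. The sign of $\nu$ lets them discard the term $\nu\langle F(x_k),x_k-x^*\rangle$ from the Fejér inequality. We ask whether the method itself needs these restrictions.

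Two other lines of work are close to this question. For the extragradient method, Gorbunov, Loizou, and Gidel [7] proved that the residual is nonincreasing and $O(k^{-1/2})$, matching the lower bound of Golowich et al. [8]. For Runge–Kutta methods, nonnegative weights are part of the classical contractivity conditions [9], and Sanz-Serna and Zygalakis [10] used interpolation to disprove contractivity of a two-stage scheme. These works concern one-step schemes with fixed coefficients. The threshold found here comes from the memory in the conjugate gradient recursion. We know of no earlier analysis of MPCGM with $\nu<0$.

Let $\beta$ be the first trial step and $L$ the Lipschitz constant. Call $(c,\nu,\gamma)$, with $c,\gamma>0$, *admissible* for a class of solvable problems if there is $\eta>0$ such that $F(x_k)\to0$, from every starting point, on every problem of the class with $\beta L\le\eta$.

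Section 2 recalls the method and settles the constrained case. Section 3 proves convergence in the new region, Section 4 gives the matching counterexamples, and Section 5 bounds the rate from below. Our results are as follows.

(i) For constrained problems, a triple is admissible if and only if $\gamma<2$ and $\nu\ge0$.

(ii) For unconstrained problems, a triple is admissible if and only if $\gamma<2$ and either $\nu\ge0$, or $-1<\nu<0$ and $c>1$. In the last case the largest valid $\eta$ has order $c-1$ as $c\downarrow1$. All counterexamples for (i) and (ii) have dimension at most four.

(iii) For fixed $c>1$, $-1<\nu<0$, and $1+\nu<\gamma<2$, the dimension-free residual exponent on unconstrained problems is $1/2-\Theta(\beta L)$ as $\beta L\to0$, for both the last and the best iterate.

## 2. The Method and the Constrained Case

**Assumption 1.** The set $\mathcal X$ is closed and convex and contains a zero $x^*$ of $F$. For all $x,y\in\mathbb R^n$,
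$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

An *instance* consists of such $F$ and $\mathcal X$ and a point $x_0\in\mathcal X$. It is *unconstrained* if $\mathcal X=\mathbb R^n$.

**Algorithm 1** (MPCGM [1], with $\nu$ of either sign).

Step 0: fix $c,\gamma,\beta,\sigma>0$, $0<\rho<1$, and $\nu\in\mathbb R$. Perform Steps 1–3 for $k=0,1,\dots$.

Step 1: put $u_k=F(x_k)$, and stop if $u_k=0$. Take $d_0=-u_0$ and, for $k\ge1$,
$$d_k=-\Big(c+\frac{\langle u_k,d_{k-1}\rangle}{\|d_{k-1}\|^2}\Big)u_k+\beta_kd_{k-1},\qquad \beta_k=\frac{\|u_k\|^2}{\|d_{k-1}\|^2}. \tag{2}$$

Step 2: let $\alpha_k$ be the first of $\beta,\beta\rho,\beta\rho^2,\dots$ for which $z_k=x_k+\alpha_kd_k$ and $v_k=F(z_k)$ satisfy
$$-\langle v_k,d_k\rangle\ge\sigma\alpha_k\|\nu u_k+v_k\|\,\|d_k\|^2>0. \tag{3}$$

Step 3: set
$$x_{k+1}=P_{\mathcal X}\big[x_k-\gamma\xi_k(\nu u_k+v_k)\big],\qquad \xi_k=\frac{\langle v_k,x_k-z_k\rangle}{\|\nu u_k+v_k\|^2}. \tag{4}$$

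We have removed the stopping tolerance and added "$>0$" in (3), so that $\xi_k$ is defined and positive. A run that stops counts as convergent. We say that MPCGM *fails* if $\inf_k\|u_k\|>0$.

Theorem 1 of [1] gives $u_k\to0$ under Assumption 1 when $\nu\ge0$ and $\gamma<2$. (Its proof yields a subsequence with vanishing residual, and Fejér monotonicity then gives the full limit.)

Put $c_0=1$, $c_k=c$ for $k\ge1$, and $\Delta_k=u_{k+1}-u_k$. Let $\Pi_k$ be the orthogonal projector onto $u_k^\perp$. Then (2) reads $d_k=-c_ku_k+q_k$, where $q_0=0$ and
$$q_{k+1}=\beta_{k+1}\Pi_{k+1}(q_k+c_k\Delta_k),\qquad \beta_{k+1}=\frac{\|u_{k+1}\|^2}{c_k^2\|u_k\|^2+\|q_k\|^2}. \tag{5}$$
In particular, if $c>1$ and $\|u_{k+1}\|^2\le\min\{c,2\}\|u_k\|^2$, then
$$\|q_{k+1}\|\le\|q_k\|/c+2\|\Delta_k\|. \tag{6}$$
For unconstrained instances and $\nu>-1$, (4) becomes
$$x_{k+1}=x_k-h_kw_k,\qquad w_k=u_k+\frac{v_k-u_k}{1+\nu},\qquad h_k=\frac{\gamma\alpha_k\langle v_k,-d_k\rangle}{(1+\nu)\|w_k\|^2}. \tag{7}$$
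If $\|q_k\|=O(\|u_k\|)$ and $\|v_k-u_k\|\le\delta\|u_k\|$ with $\delta$ small, then $q_k\perp u_k$ gives
$$h_k=\frac{\gamma c_k\alpha_k}{1+\nu}\,(1+O(\delta)). \tag{8}$$

**Remark 1.** Replacing $(F,\beta)$ by $(\beta F,1)$ leaves the iterates unchanged, so examples may be built with $\beta=1$. Suppose also that the iteration with $\alpha_k\equiv1$ has bounded $u_k,v_k,d_k$, nonzero $w_k$, and $\inf_k\langle v_k,-d_k\rangle>0$. Then, for small $\tau>0$, the points $\tau x_k$ form a run of Algorithm 1 for the mapping $\tau F(\cdot/\tau)$. Indeed, the two sides of the test (3) scale as $\tau^2$ and $\tau^3$. This rescaling preserves Assumption 1.

**Theorem 1.** *Let $L>0$ be arbitrary.*

*(a) If $\gamma\ge2$ or $\nu\le-1$, MPCGM fails on an unconstrained instance with $n\le2$.*

*(b) If $\nu<0$, MPCGM fails on a constrained instance with $n=2$.*

*Proof.* (a) For $\gamma\ge2$, take $F(x)=iLx$ on $\mathbb C$ and $x_0\ne0$. Since $\langle u_k,x_k\rangle=\langle v_k,z_k\rangle=0$,
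$$\|x_{k+1}\|^2=\|x_k\|^2+\gamma(\gamma-2)\xi_k^2\|\nu u_k+v_k\|^2\ge\|x_k\|^2.$$
For $\nu\le-1$, take $F(x)=Lx$ on $\mathbb R$ and $x_0\ne0$. Then $\nu u_k+v_k=(1+\nu-c_k\alpha_kL)u_k$ is a negative multiple of $x_k$, so $|x_k|$ increases.

(b) Put $t_0=\beta\min\{1,c\}$, $p=Lt_0/4$, $\mathcal X=[0,1]\times\{0\}$, $x_0=(1,0)$, and
$$F(a,b)=\omega(-b,a)+\tfrac L4(a+b-1+t_0\omega)_+\,(1,1).$$
For small $\omega>0$, Assumption 1 holds with $x^*=0$. We have $u:=F(x_0)=\omega(p,1+p)$. For $t\in\{\beta,\beta c\}$ the second term of $F$ vanishes at $x_0-tu$, so
$$v:=F(x_0-tu)=\omega\big(t\omega(1+p),\,1-t\omega p\big),\qquad \langle v,u\rangle=\omega^2(1+p).$$
The right side of the test (3) is $O(\omega^3)$, so the first trial is accepted for small $\omega$. The first coordinate of $\nu u+v$ is $\nu p\omega+O(\omega^2)<0$. Hence the projection in (4) returns $x_0$. By (5) and induction, $q_k=0$ and $x_k=x_0$ for all $k$. □

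## 3. Convergence with a Negative Weight

In this section $\mathcal X=\mathbb R^n$, $\nu>-1$, $0<\gamma<2$, $1<c\le\bar c$, and $u_0\ne0$. The letter $C$ and the symbols $O$ and $\asymp$ involve constants depending only on $\nu,\gamma,\rho,\bar c$. We put
$$\eta=\beta L,\qquad \vartheta=\eta+\Big(\frac{\eta}{c-1}\Big)^2,\qquad b=\frac2\gamma-1>0,$$
and assume $\eta\le(c-1)/C_1$. The constant $C_1$ is chosen last and large, so that $\eta$ and $\vartheta$ are as small as needed.

The first lemma says that $F$ is nearly affine on a segment along which it is barely monotone. It combines the transportation formula of [11] with a standard estimate for enlargements of Lipschitz operators (see [12]).

**Lemma 1.** *Let $y=(1-s)x+sx'$ with $0\le s\le1$, and let $e=F(y)-(1-s)F(x)-sF(x')$. Then*
$$\|e\|^2\le L\langle F(x')-F(x),x'-x\rangle.$$

*Proof.* Denote the inner product by $\mu$ and put $y'=y-e/(2L)$. Average the monotonicity inequalities for $(y',x)$ and $(y',x')$ with weights $1-s$ and $s$. This gives
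$$0\le\langle F(y')-F(y)+e,\,y'-y\rangle+s(1-s)\mu\le-\frac{\|e\|^2}{4L}+\frac\mu4.\qquad\square$$

**Lemma 2.** *For all $k$, (8) holds with $\delta=O(\eta)$, and*
$$\|q_k\|\le\|u_k\|,\qquad \|\Delta_k\|+\|w_k-u_k\|\le C\eta\|u_k\|,\qquad h_k\asymp\min\Big\{\beta,\frac1{\sigma\|u_k\|}\Big\}.$$

*Proof.* Suppose that $\|q_k\|\le\|u_k\|$, as is true for $k=0$. Then $\|d_k\|\asymp\|u_k\|$, and every trial value of $F$ lies within $C\eta\|u_k\|$ of $u_k$. For a trial step $\alpha$, the two sides of the test (3) are therefore comparable to $\|u_k\|^2$ and $\sigma\alpha\|u_k\|^3$. Thus $\alpha_k\asymp\min\{\beta,1/(\sigma\|u_k\|)\}$. The other estimates at step $k$ follow from (7), (8), and Lipschitz continuity. Since $\eta\le(c-1)/C_1$, (6) applies and gives
$$\|q_{k+1}\|\le(1/c+C\eta)\|u_k\|\le\|u_{k+1}\|.\qquad\square$$

**Lemma 3.** *There are numbers $\epsilon_k\ge0$ and $V_k$ with $\frac12\|u_k\|^2\le V_k\le2\|u_k\|^2$ such that*
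$$\|w_k-F(x_k-h_ku_k/\gamma)\|\le C\epsilon_k,\qquad V_{k+1}\le V_k-\frac{\epsilon_k^2}{C\vartheta}. \tag{9}$$

*Proof.* By Lemma 2, $h_j\ge h_k/C$ whenever $\|u_j\|\le2\|u_k\|$. We can therefore fix an integer $m=O(1)$ such that, for small $\eta$ and all $k$,
$$H_k:=\sum_{j=k}^{k+m-1}h_j\ge\max\{h_k,\ h_k/\gamma,\ c_k\alpha_k\}.$$
Note that $LH_k=O(\eta)$. Monotonicity gives $\mu_j:=-\langle\Delta_j,w_j\rangle\ge0$. Define
$$G_j=\mu_j+\|\Delta_j\|^2+\|w_j-u_j\|^2,\qquad \bar G_k=\sum_{j=k}^{k+m-1}G_j,\qquad \epsilon_k^2=\eta\bar G_k+\eta^2\|q_k\|^2.$$
Let $i,j$ range over $k,\dots,k+m-1$. Then $\|w_j-u_k\|\le C\bar G_k^{1/2}$, and so
$$\langle u_{k+m}-u_k,x_{k+m}-x_k\rangle=\sum_{i,j}h_j\big(\mu_i+\langle\Delta_i,w_i-w_j\rangle\big)\le CH_k\bar G_k.$$
For $0\le t\le H_k$, the point $x_k-tu_k$ lies within $Ct\bar G_k^{1/2}$ of $x_k+(t/H_k)(x_{k+m}-x_k)$. Lemma 1 yields
$$F(x_k-tu_k)=u_k+\frac t{H_k}(u_{k+m}-u_k)+O(\epsilon_k).$$
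At $t=h_k$ the left side is $u_{k+1}+O(\epsilon_k)$, and at $t=c_k\alpha_k$ it is $v_k+O(\epsilon_k)$. Using also $t=h_k/\gamma$, (8), and $\|u_{k+m}-u_k\|\le C\bar G_k^{1/2}$, we obtain
$$w_k=u_k+\Delta_k/\gamma+O(\epsilon_k)=F(x_k-h_ku_k/\gamma)+O(\epsilon_k). \tag{10}$$
This proves the first part of (9).

By (10),
$$\|u_{k+1}\|^2-\|u_k\|^2=2\langle\Delta_k,u_k\rangle+\|\Delta_k\|^2=-2\mu_k-b\|\Delta_k\|^2+O(\epsilon_k\|\Delta_k\|).$$
Since $\|w_k-u_k\|^2\le C(\|\Delta_k\|^2+\epsilon_k^2)$, this is at most $-2aG_k+C\epsilon_k^2$ for a constant $a\in(0,1)$. With $\tau=1-1/c$, (6) and convexity of the square give
$$\|q_{k+1}\|^2\le(1-\tau)\|q_k\|^2+4G_k/\tau.$$
Finally, $W_k=\sum_{l=0}^{m-1}(m-1-l)G_{k+l}$ satisfies $W_{k+1}-W_k=\bar G_k-mG_k$. Put
$$V_k=\|u_k\|^2+\frac{a\tau}4\|q_k\|^2-\frac amW_k.$$
Lemma 2 gives $W_k=O(\eta\|u_k\|^2)$, and hence the stated bounds on $V_k$. Adding the three relations above,
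$$V_{k+1}-V_k\le-\frac am\bar G_k-\frac{a\tau^2}4\|q_k\|^2+C\epsilon_k^2.$$
Now $\epsilon_k^2\le C\vartheta(\bar G_k+\tau^2\|q_k\|^2)$ and $\vartheta$ is small, so (9) follows. □

**Theorem 2.** *Let $\nu>-1$, $0<\gamma<2$, and $1<c\le\bar c$. There are constants $C_0,C_1$, depending only on $\nu,\gamma,\rho,\bar c$, such that if $\beta L\le(c-1)/C_1$, then $p:=C_0\vartheta\le1/4$ and, on every unconstrained instance,*
$$\|F(x_k)\|\le C_0\big(\beta^{-1}+\sigma\|F(x_0)\|\big)\,\|x_0-x^*\|\,k^{-1/2+p}\qquad(k\ge1).$$

*Proof.* Translate so that $x^*=0$, and put $y=x_k-h_ku_k/\gamma$. From $\langle F(y),y\rangle\ge0$ and (9),
$$\langle w_k,x_k\rangle\ge\frac{h_k}\gamma\langle F(y),u_k\rangle-C\epsilon_k\|x_k\|.$$
Both $F(y)$ and $w_k$ lie within $C\eta\|u_k\|$ of $u_k$. Hence
$$\|x_{k+1}\|^2\le\|x_k\|^2-\tfrac b4h_k^2V_k+Ch_k\epsilon_k\|x_k\|. \tag{11}$$
Let $S_k=\sum_{j<k}h_j^2$ and $\Phi_k=\|x_k\|^2+\frac b4S_kV_k$. By (9), (11), and maximization over $\epsilon_k$,
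$$\Phi_{k+1}\le\Phi_k+Ch_k\epsilon_k\|x_k\|-\frac{S_{k+1}\epsilon_k^2}{C\vartheta}\le\Big(1+2p\frac{h_k^2}{S_{k+1}}\Big)\Phi_k,$$
provided $C_0$ is large enough. Since $\sum_{j<k}h_j^2/S_{j+1}\le1+\ln(S_k/S_1)$, we get
$$V_k\le C\|x_0\|^2S_k^{2p-1}S_1^{-2p}.$$
Lemma 3 gives $\|u_j\|\le2\|u_0\|$. By Lemma 2, every $h_j$ is then at least $\underline h=C^{-1}(\beta^{-1}+\sigma\|u_0\|)^{-1}$. Substituting $S_k\ge k\underline h^2$ and $S_1\ge\underline h^2$ proves the theorem. □

**Remark 2.** For $\nu\ge0$, the Fejér inequality of [1] gives (11) without its last term, and the bound holds with $p=0$.

## 4. Counterexamples near and below $c=1$

Throughout this section $-1<\nu<0$ and $0<\gamma<2$. We take $\beta=1$ and $\alpha_k\equiv1$. Both examples are $2\phi$-Lipschitz for a small parameter $\phi$, and both will have $\|u_k\|\asymp1$ and bounded $d_k$. Remark 1 then turns them into runs of Algorithm 1.

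In both examples the first complex coordinate of $F$ has the form
$$i\omega a+g(x)\,a/|a|,$$
where $a$ is the first complex coordinate of $x$ and $g\ge0$. Put $s_k=|a_k|-1/\omega$. Suppose that $s_k\ge-2$ and that $u_k,v_k,d_k,h_k$ are bounded. The components of $u_k$ and $v_k$ along $a_k/|a_k|$ are then $g(x_k)$ and $g(z_k)+O(\omega)$, so
$$s_{k+1}=s_k-\frac{h_k}{1+\nu}\big(g(z_k)+\nu g(x_k)\big)+O(\omega). \tag{12}$$
The iterate is thus pushed outward when $g(z_k)$ is much smaller than $g(x_k)$. We arrange this by keeping the transverse part $q_k$ of the direction away from zero.

### 4.1. The Case $c<1$

**Theorem 3.** *If $-1<\nu<0$, $0<\gamma<2$, and $c<1$, then for every $L>0$ MPCGM fails on an unconstrained instance in $\mathbb R^2$.*

*Proof.* Constants depend on $c,\nu,\gamma$. Let $\omega=\phi^3$ and
$$F(x)=i\omega x+\phi\,(|x|-1/\omega)_+\,x/|x|,\qquad x\in\mathbb C.$$
The second term is $\phi$ times the identity minus the projection onto a disc. So $F$ is monotone and $2\phi$-Lipschitz, with $F(0)=0$. Start from $s_0=1/\phi$.

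Write $q_k=ib_ku_k$ with $b_k$ real, and put $\zeta_k=u_{k+1}/u_k$ and $\underline b=\frac c2\sqrt{1-c^2}$. We prove by induction that
$$0\le b_k\le1/c,\qquad \underline b/4\le s_k\le1/\phi.$$
These bounds imply $1\le|u_k|\le2$, $\zeta_k=1+O(\phi)$, and $h_k\asymp1$. Equations (5) and (12) become
$$b_{k+1}=\frac{b_k\operatorname{Re}\zeta_k+c_k\operatorname{Im}\zeta_k}{c_k^2+b_k^2},\qquad s_{k+1}=(1-h_k\phi)s_k+O(\phi). \tag{13}$$
Both upper bounds are preserved, because $t/(c^2+t^2)\le1/(2c)$.

For $k\le\phi^{-1/2}$ we have $\phi s_k=1+O(\phi^{1/2})$, and therefore
$$\zeta_k=1-\frac{h_k\phi}{1+i}+O(\phi^{3/2}),\qquad \operatorname{Im}\zeta_k\ge\phi/C.$$
Thus $b_1\ge\phi/C$. Since $c^2+\underline b^2<1$, $b_k$ grows by a fixed factor as long as it is below $\underline b$. It enters $J=[\underline b,1/c]$ within $O(\ln(1/\phi))$ steps, which is fewer than $\phi^{-1/2}$. The map $t\mapsto t/(c^2+t^2)$ sends $J$ into its interior, so for small $\phi$ the sequence $b_k$ stays in $J$.

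It remains to preserve the lower bound on $s_k$ once $b_k\in J$. If $s_k\ge\underline b/2$, then $s_{k+1}\ge\underline b/4$ by (13). If $s_k<\underline b/2$, then
$$|z_k|-1/\omega=s_k-c\phi s_k-b_k+O(\phi^2)<0.$$
Hence $g(z_k)=0$, while $g(x_k)\ge\phi\underline b/4$. Now (12) gives $s_{k+1}>s_k$. □

### 4.2. The Critical Case

For $c\ge1$, the recursion (5) no longer sustains $q_k$ by itself. We sustain it with a second, faster rotation.

**Theorem 4.** *Let $-1<\nu<0$ and $0<\gamma<2$. There is $C_2=C_2(\nu,\gamma)$ such that, whenever*
$$1\le c\le1+\min\{1,\beta L\}/C_2,$$
*MPCGM fails on an unconstrained instance in $\mathbb R^4$.*

*Proof.* Constants depend only on $\nu,\gamma$. Put
$$h=\frac\gamma{1+\nu},\qquad \bar\chi=h\sqrt{\frac\gamma{2-\gamma}},\qquad \kappa=\frac{c^2-1}\phi.$$
It suffices to give a $2\phi$-Lipschitz example whenever $\phi\le\phi_0(\nu,\gamma)$ and $0\le\kappa\le\bar\chi/4$. One then takes $\phi=\min\{\phi_0,\beta L/2\}$.

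*The mapping.* Let $\omega=\exp(-\phi^{-4})$ and $\lambda=i\phi+\phi^3$. For $x=(a,y)\in\mathbb C^2$, define
$$t(x)=|a|-\omega^{-1}-\phi^{-2}|y|,\qquad g(x)=\phi^7\big(\min\{e^{t(x)},1\}-\omega\big)_+,$$
$$F(a,y)=\big(i\omega a+g(x)\,a/|a|,\ \lambda y\big). \tag{14}$$
The function $g$ vanishes for $|a|\le1$. The first component of $F$ is $O(\phi^5)$-Lipschitz, so $F$ is $2\phi$-Lipschitz, and $F(0)=0$.

Take two points, with values $g$ and $g'$. Since $g$ is a nonnegative, nondecreasing, $\phi^7$-Lipschitz function of $t$,
$$\begin{aligned}\Big\langle g\frac a{|a|}-g'\frac{a'}{|a'|},a-a'\Big\rangle&\ge(g-g')(|a|-|a'|)\\&\ge\phi^{-7}(g-g')^2-\phi^{-2}|g-g'|\,|y-y'|\ge-\tfrac14\phi^3|y-y'|^2.\end{aligned}$$
The second component of $F$ contributes $\phi^3|y-y'|^2$. Hence $F$ is monotone.

*The invariant region.* For $\chi\ge\kappa$ put
$$r_*(\chi)=\frac h{h+i\chi},\qquad B(\chi)=\frac{\chi-\kappa}{|r_*(\chi)|^2}.$$
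Then $B(\kappa)=0$ and $B'\ge1$. Superscripts $a$ and $y$ denote components. Define $\chi_k$ and $r_k\in\mathbb C$ by
$$|u_k^y|^2=\phi B(\chi_k),\qquad q_k^y=r_ku_k^y,$$
and put $e_k=|r_k-r_*(\chi_k)|$. Start from $s_0=0$ and $\chi_0=\bar\chi$. We prove by induction that
$$\bar\chi/2\le\chi_k\le2\bar\chi,\qquad e_k\le1,\qquad |q_k^a|\le\phi^{2/3},\qquad -2\le s_k\le3\phi^{-3}. \tag{15}$$
These bounds imply $\|u_k\|=1+O(\phi)$ and $\|d_k\|=O(1)$, which proves the theorem. They hold at $k=0$; assume that they hold up to $k$.

*One step.* By (8), $h_k=h+O(\phi)$. Since $d_k^y=-(c_k-r_k)\lambda y_k$, (7) gives
$$m_k:=\frac{y_{k+1}}{y_k}=1-h_k\lambda+\frac{h_k\lambda^2(c_k-r_k)}{1+\nu}=1-ih\phi+O(\phi^2),$$
$$\frac{B(\chi_{k+1})}{B(\chi_k)}=|m_k|^2=1+h^2\phi^2\Big(1-\frac2\gamma(1-\operatorname{Re}r_k)\Big)+O(\phi^3). \tag{16}$$
In particular, $\chi_{k+1}-\chi_k=O(\phi^2)$.

We have $\Delta_k^a=O(\phi^5)$ and $\Delta_k^y=O(\phi^{3/2})$, while $u_k^y$ and $q_k^y$ are $O(\phi^{1/2})$. Using $q_k\perp u_k$, we find that $\|u_{k+1}\|^2-\|u_k\|^2$ and $\langle q_k+c_k\Delta_k,u_{k+1}\rangle$ are both $O(\phi^2)$. So (5) gives $\beta_{k+1}\le1+O(\phi^2)$ and
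$$\beta_{k+1}=1-\phi\big(\kappa+B(\chi_k)|r_k|^2\big)+O(\phi^{4/3}),\qquad |q_{k+1}^a|\le\beta_{k+1}|q_k^a|+O(\phi^2). \tag{17}$$
It also gives $r_{k+1}=\beta_{k+1}(r_k+c_k(m_k-1))/m_k+O(\phi^2)$, that is,
$$r_{k+1}=r_k+\phi f(r_k)+O(\phi^{4/3}),\qquad f(r)=ih(r-1)-\big(\kappa+B(\chi_k)|r|^2\big)r. \tag{18}$$
At $k=0$ the term $\kappa$ is absent from (17). This does not affect (18), because $r_0=0$.

*The bound on $e_k$.* The point $r_*=r_*(\chi_k)$ is a zero of $f$. The elementary inequality
$$\langle|r|^2r-|r_*|^2r_*,\,r-r_*\rangle\ge\tfrac12|r_*|^2|r-r_*|^2$$
shows that
$$\langle f(r),r-r_*\rangle\le-\tfrac12(\chi_k-\kappa)|r-r_*|^2\le-\tfrac18\bar\chi|r-r_*|^2.$$
Since $|f(r_k)|=O(e_k)$, we obtain
$$e_{k+1}\le(1-\bar\chi\phi/8)e_k+O(\phi^{4/3}).$$
Thus $e_{k+1}\le1$. Iterating also shows that $e_k=O(\phi^{1/3})$ if $k\ge k_0:=\lceil\phi^{-5/4}\rceil$.

*The other bounds for $k<k_0$.* Summing (16), (17), and (12) gives $\chi_{k+1}-\bar\chi=O(\phi^{3/4})$, $|q_{k+1}^a|=O(\phi^{3/4})$, and $|s_{k+1}|\le1$.

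*The other bounds for $k\ge k_0$.* Now $\beta_{k+1}=1-\phi\chi_k+O(\phi^{4/3})\le1-\bar\chi\phi/4$, so (17) preserves the bound on $q_k^a$.

The function $1-\operatorname{Re}r_*(\chi)=\chi^2/(h^2+\chi^2)$ is increasing and equals $\gamma/2$ at $\bar\chi$. By (16), $\chi_k$ increases when $\chi_k\le3\bar\chi/4$ and decreases when $\chi_k\ge3\bar\chi/2$. Its increments are $O(\phi^2)$, so its bounds are preserved.

Finally, $|y_k|\asymp\phi^{-1/2}$ and $-\operatorname{Im}r_k\ge1/C$. Therefore
$$|z_k^y|-|y_k|=|y_k|\big(-\phi\operatorname{Im}r_k+O(\phi^2)\big)\ge\phi,\qquad |y_k|,\,|z_k^y|\le1/\phi.$$
Hence $t(z_k)\le t(x_k)-1/\phi+O(1)$, and so $e^{t(z_k)}\le\frac12|\nu|e^{t(x_k)}$. If $s_k\le-1$, then $t(x_k)<0$ and
$$g(z_k)+\nu g(x_k)\le-\tfrac12|\nu|\phi^7\exp(-2-\phi^{-3})+O(\omega).$$
By (12) and the choice of $\omega$, $s_k$ increases. If $s_k\ge2\phi^{-3}$, then $g(x_k)=g(z_k)=\phi^7(1-\omega)$, and $s_k$ decreases. The increments of $s_k$ are $O(\phi^7)$, so its bounds are preserved as well. This proves (15). □

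### 4.3. The Classification

**Theorem 5.** *Fix $\sigma$ and $\rho$, and let $c,\gamma>0$.*

*(a) The triple $(c,\nu,\gamma)$ is admissible for all instances if and only if $\gamma<2$ and $\nu\ge0$.*

*(b) It is admissible for unconstrained instances if and only if $\gamma<2$ and either $\nu\ge0$, or $-1<\nu<0$ and $c>1$.*

*(c) Fix $-1<\nu<0$ and $\gamma<2$. Let $\eta^*(c)$ be the supremum of the values of $\beta L$ for which $F(x_k)\to0$ on all unconstrained instances. For $c>1$ sufficiently close to $1$,*
$$(c-1)/C_1\le\eta^*(c)\le C_2(c-1).$$

*Proof.* Sufficiency in (a) and (b) follows from [1, Theorem 1] and Theorem 2. Necessity follows from Theorems 1, 3, and 4. Part (c) combines Theorem 2, taken with $\bar c=2$, and Theorem 4. □

## 5. A Lower Bound on the Rate

We now show that the loss of order $\beta L$ in the exponent of Theorem 2 does occur. We prescribe an orbit and then extend the operator, as Genel and Lindenstrauss [13] did for nonexpansive mappings; see also [14]. The extension uses the Kirszbraun–Valentine theorem [15]: a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

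Let $\mathcal H=L^2(\mathbb R;\mathbb C)$, with variable $\lambda$ and inner product $\operatorname{Re}\int f\bar g$. For $4\le K\le T\le t$, put
$$\omega(t)=(Kt)^{-1/2},\qquad R(t)=(t/T)^{1/K},\qquad \Gamma(t)=\Big(\frac{2Kt}\pi\Big)^{1/4}e^{-i\lambda t-Kt\lambda^2},\qquad Y=R\Gamma.$$
Then $\|\Gamma\|=1$, $R'=\omega^2R$, and
$$Z:=-Y'-i\lambda Y=\Big(K\lambda^2-\frac1{4t}-\omega^2\Big)Y.$$
We also use the stronger norm $|e|_t=\|e\|+\omega(t)^{1/2}\|e\|_\infty$. Rescaling $\lambda$ by $\omega$ and using $1/t=K\omega^2\le\omega$ gives, with an absolute constant $C_*$,
$$|Y^{(j)}(t)|_t\le C_*R\omega^j\ \ (j\le3),\quad \|Y'\|\ge\tfrac12R\omega,\quad \|Z\|\le C_*KR\omega^2,\quad \|Z'\|\le C_*R\omega^2. \tag{19}$$
Moreover,
$$|\langle e,Y(s)\rangle|\le2R(t)|e|_t\qquad(s,t\ge T). \tag{20}$$
For $s\le t$ this follows from the Cauchy–Schwarz inequality. For $s\ge t$ it holds because $\|Y(s)\|_{L^1}=(2\pi)^{1/4}R(s)\omega(s)^{1/2}$ is nonincreasing.

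A Gaussian integral gives
$$\Lambda(t,s):=\langle\Gamma(t),\Gamma(s)\rangle=\Big(\frac{2\sqrt{ts}}{t+s}\Big)^{1/2}e^{-Q},\qquad Q=\frac{(t-s)^2}{4K(t+s)}.$$
The vector $W=-R\Gamma'$ is orthogonal to $Y$. Hence
$$\langle W(t)-W(s),Y(t)-Y(s)\rangle=R(t)R(s)(\partial_t+\partial_s)\Lambda\ge R(t)R(s)\Lambda\,\frac{(t-s)^2}{2K(t+s)^2}. \tag{21}$$
For a fixed $D\in\mathbb R$, put $M=5+8C_*|D|$ and
$$\Psi_p=-Y'+DY''+p\,\omega^2Y.$$
Implied constants below are independent of $K$, $T$, and $L$.

**Lemma 4.** *For each $B\ge M$ there is $C_3=C_3(B,D)\ge4$ with the following property. Let $L\le1$, $K=C_3/L$, and let $T$ be sufficiently large. Suppose that times $\tau_i\ge T$ are pairwise at least $1/B$ apart, that $p_i\in[M,B]$, and that*
$$\|y_i-Y(\tau_i)\|\le BR_i\omega_i^2,\qquad |f_i-\Psi_{p_i}(\tau_i)|_{\tau_i}\le BR_i\omega_i^3,$$
*where $R_i=R(\tau_i)$ and $\omega_i=\omega(\tau_i)$. Then there is a monotone $L$-Lipschitz $F:\mathcal H\to\mathcal H$ with $F(0)=0$ and $F(y_i)=f_i$ for all $i$.*

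*Proof.* Let $A$ be multiplication by $i\lambda\mathbf 1_{|\lambda|\le L/2}$. It is skew and has norm $L/2$. For large $T$,
$$\|(A-i\lambda)Y\|\le4L^{-2}\|\lambda^3Y\|\le R\omega^2.$$
Thus $g_i:=f_i-Ay_i=Z(\tau_i)+O(R_i\omega_i^2)$. We claim that
$$\|g_i-g_j\|^2\le\tfrac L2I_{ij},\qquad I_{ij}:=\langle g_i-g_j,y_i-y_j\rangle=\langle f_i-f_j,y_i-y_j\rangle. \tag{22}$$
Write $t=\tau_i$, $s=\tau_j$, and
$$f_i=W(t)+(p_i-1)\omega_i^2Y(t)+DY''(t)+r_i,\qquad |r_i|_t\le BR_i\omega_i^3.$$

Case (I): $Q\le2$. For large $T$ we have $1/2\le t/s\le2$ and $\Lambda\ge1/10$. Put $\ell=|t-s|\ge1/B$ and $E=R_i^2\omega_i^4\ell^2$. By (21), the terms $W$ contribute at least $KE/C$ to $I_{ij}$. The remaining contributions are at least $-O(E)$, for three reasons.

- Since $\|f_i-f_j\|=O(R_i\omega_i^2\ell)$, replacing $y_i-y_j$ by $Y(t)-Y(s)$ costs $O(E)$.
- We have $\|D(Y''(t)-Y''(s))+r_i-r_j\|=O(R_i\omega_i^3\ell)$ and $\|Y(t)-Y(s)\|=O(R_i\omega_i\ell)$.
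- We have $\langle Y(t),Y(t)-Y(s)\rangle\ge R_i(R_i-R_j)\ge-O(R_i^2\omega_i^2\ell)$, and likewise with $i$ and $j$ exchanged.

By (19), $\|g_i-g_j\|^2=O(E)$. So (22) holds if $C_3$ is large.

Case (II): $Q>2$. Since $K\ge4$, both $\Lambda R_i/R_j$ and $\Lambda R_j/R_i$ are at most $\sqrt2e^{-2}<1/2$. Put $E=R_i^2\omega_i^2+R_j^2\omega_j^2$.

The terms $W$ contribute a nonnegative amount, and the terms containing $p_i-1$ and $p_j-1$ contribute at least $(M-1)E/2$. By (20), the terms $DY''$ cost at most $4C_*|D|E$, and $r_i,r_j$ cost $O(\omega(T)E)$. Replacing $y_i-y_j$ by $Y(t)-Y(s)$ also costs $O(\omega(T)E)$, because $\|f_i\|=O(R_i\omega_i)$. Hence $I_{ij}\ge E$ for large $T$. On the other hand, $\|g_i-g_j\|^2=O(K^2\omega(T)^2E)$, so (22) holds for large $T$.

Deleting all terms with index $j$ in Case (II) proves (22) for the additional pair $(y_j,g_j)=(0,0)$.

By (22), the assignment $y_i\mapsto y_i-4g_i/L$, $0\mapsto0$, is nonexpansive. Extend it to a nonexpansive mapping $U$ on $\mathcal H$. Then $F=A+\frac L4(\mathrm{Id}-U)$ has the required properties. □

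**Theorem 6.** *Let $c>1$, $-1<\nu<0$, and $1+\nu<\gamma<2$. There is $C_3=C_3(c,\nu,\gamma)$ such that the following holds whenever $\beta L\le1$. For some $a>0$ and every $N\ge1$, there is an unconstrained instance with $n\le2N+3$, $\|x_0-x^*\|\le2$, and*
$$\min_{k\le N}\|F(x_k)\|\ge a\,N^{-1/2+\beta L/C_3}.$$

*Proof.* Take $\beta=1$ and put
$$h=\frac{\gamma c}{1+\nu}>c,\qquad D=\frac c{1+\nu}-\frac h2,\qquad p=\frac M{|\nu|}.$$
We construct vectors obeying (2) and (7) with $\alpha_k=1$, and then apply Lemma 4. Let $t_0=T$ and $t_1=T+h/c$. With the later times chosen below, set
$$u_k=\Psi_p(t_k)\quad(k\ge0),\qquad x_k=Y(t_k)\quad(k\ge1).$$
The time increments will be at most $2h$, so $\Delta_k=O(R\omega^2)$ and $\|u_k\|\asymp R\omega$, with all functions evaluated at $t_k$. For large $T$, (6) and induction give $q_k=O(R\omega^2)$. Consequently
$$z_k=x_k-cu_k+q_k=Y(t_k+c)+O(R\omega^2)\qquad(k\ge1).$$

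For the first step, put $v_0=\Psi_M(T+1)$ and compute $w_0$ and $h_0$ from (7). By (8), $h_0=h/c+O(\omega)$. Define $x_0=x_1+h_0w_0$. Then $x_0=Y(T)+O(\omega^2)$ and $z_0=x_0-u_0=Y(T+1)+O(\omega^2)$.

For $k\ge1$ and $\theta\in J=[(h+c)/2,2h]$, put
$$w(\theta)=\frac{Y(t_k)-Y(t_k+\theta)}\theta,\qquad v(\theta)=(1+\nu)w(\theta)-\nu u_k.$$
Taylor's formula and the identities $(1+\nu)(h/2+D)=c$ and $-\nu p=M$ give
$$|v(\theta)-\Psi_M(t_k+c)|_{t_k}=O\big(R\omega^3+|\theta-h|R\omega^2\big). \tag{23}$$
By (8), the step length that (7) assigns to $v(\theta)$ is $h+O(\omega)$. As a function of $\theta$, it is therefore a continuous map of $J$ into itself, and it has a fixed point $h_k=h+O(\omega)$. Set $v_k=v(h_k)$ and $t_{k+1}=t_k+h_k$. Then (7) holds exactly, and the error in (23) is $O(R\omega^3)$.

The times $t_0<t_0+1<t_1<t_1+c<t_2<\cdots$ are uniformly separated. So the pairs $(x_k,u_k)$ and $(z_k,v_k)$ satisfy the hypotheses of Lemma 4, with $B$ depending only on $c,\nu,\gamma$. Let $F$ be the resulting mapping. The two sides of the test (3) have orders $\|u_k\|^2$ and $\sigma\|u_k\|^3$, and $\|u_k\|=O(\omega(T))$. For large $T$ every first trial is accepted, so we have a run of MPCGM. It satisfies $\|x_0\|\le2$ and
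$$\|u_k\|\ge\tfrac14R(t_k)\omega(t_k)\ge\tfrac14K^{-1/2}T^{-1/K}(T+2hk)^{-1/2+1/K}.$$

Finally, let $\mathcal V$ be the real span of $x_0$ and of $u_k,v_k$ for $k\le N$. The mapping $P_{\mathcal V}F|_{\mathcal V}$ satisfies Assumption 1 and reproduces the run up to index $N$. □

## 6. Conclusion

The parameter range of Sun, Liu, and Wang is exact for convex constrained monotone equations. Without constraints, and for $0<\gamma<2$, weights $\nu\in(-1,0)$ are admissible precisely when $c>1$. The permitted step shrinks linearly to zero as $c\downarrow1$, and for $\gamma>1+\nu$ the residual exponent drops below $1/2$ by an amount of order $\beta L$.

For negative weights we have proved convergence of the residual only. We have not determined the best constants in Theorems 5(c) and 6, nor the exact exponent when $\gamma\le1+\nu$.

## References

[1] M. Sun, J. Liu, and Y. Wang, "Two improved conjugate gradient methods with application in compressive sensing and motion control," *Mathematical Problems in Engineering*, vol. 2020, Article ID 9175496, 2020.

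[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1999.

[3] L. Zhang and W. Zhou, "Spectral gradient projection method for solving nonlinear monotone equations," *Journal of Computational and Applied Mathematics*, vol. 196, pp. 478–484, 2006.

[4] Q. Li and D.-H. Li, "A class of derivative-free methods for large-scale nonlinear monotone equations," *IMA Journal of Numerical Analysis*, vol. 31, pp. 1625–1635, 2011.

[5] M. L. N. Gonçalves and T. C. Menezes, "A framework for convex-constrained monotone nonlinear equations and its special cases," Optimization Online, 2021.

[6] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

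[7] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity," in *Proceedings of AISTATS*, 2022.

[8] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," in *Proceedings of COLT*, 2020.

[9] K. Burrage and J. C. Butcher, "Stability criteria for implicit Runge–Kutta methods," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 46–57, 1979.

[10] J. M. Sanz-Serna and K. C. Zygalakis, "Contractivity of Runge–Kutta methods for convex gradient systems," arXiv:1909.09971.

[11] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "$\varepsilon$-enlargements of maximal monotone operators: theory and applications," in the same volume as [2], pp. 25–43.

[12] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM Journal on Optimization*, vol. 20, pp. 2755–2787, 2010.

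[13] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[14] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: tight contraction factors and optimal parameter selection," *SIAM Journal on Optimization*, vol. 30, pp. 2251–2271, 2020.

[15] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.
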